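\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{sp}

\title[Kelvin--Voigt damping and time delay of critical weight]{Sharp stability results for elastic--viscoelastic wave systems with localized Kelvin--Voigt damping and a boundary or internal time delay of critical weight}
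\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wave equation; Kelvin--Voigt damping; Time delay; Critical gain; Optimal decay rate.}
\subjclass[2020]{35L05; 35B35; 93D15; 93D20}

\begin{document}

\begin{abstract}
We study wave equations with a non smooth localized Kelvin--Voigt damping and a delayed feedback. For a string damped away from its ends, Ghader, Nasser and Wehbe proved that the energy of smooth solutions decays like $t^{-4}$, under hypotheses that keep the delayed gain strictly below the instantaneous gain. We treat equal and larger gains. When the delay acts at the end of this string, the rate $t^{-4}$ holds and is exact up to and including equality. A larger delayed gain makes the string unstable for all but finitely many delays, but for each delay in an explicit countable set the rate survives slightly past equality. When the delay acts in the Kelvin--Voigt term, we work in any dimension $n$, under an observability hypothesis and with a stiffness that is constant on some damped ball. The string satisfies both assumptions. For equal gains we determine the peaks of the resolvent up to constants and characterize each polynomial rate by a Diophantine condition on the delay. The rate is never better than $t^{-1/2}$, every rate $t^{-\gamma}$ with $\gamma<1/(n+2)$ holds for almost every delay, and no polynomial rate holds for a Baire generic delay. Past equality we compute the exact exponential growth.
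\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a Kelvin--Voigt material the stress depends on both the strain and its rate. If such a material fills only part of an elastic body and the viscosity jumps at the interface, then high frequency waves are almost totally reflected and the energy may decay slowly. A time delay adds a second obstacle: at certain frequencies the delayed force and the instantaneous force are opposite in phase. When their gains are equal, they cancel at these frequencies. We call this the \emph{critical case}.

The first part of this paper concerns a string with local Kelvin--Voigt damping and a delayed boundary feedback,
\begin{equation}\label{S1}
\left\{\begin{array}{ll}
u_{tt}-\left[\kappa u_x+\delta_1\chi_{J}u_{xt}\right]_x=0,&(x,t)\in(0,L)\times(0,\infty),\\[3pt]
u(0,t)=0,&t>0,\\[3pt]
u_x(L,t)=-\delta_3u_t(L,t)-\delta_2u_t(L,t-\tau),&t>0.
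\end{array}\right.
\end{equation}
Here $J=(\alpha,\beta)$ with $0\le\alpha<\beta<L$, and $\kappa$ takes positive constant values $\kappa_1,\kappa_2,\kappa_3$ on $(0,\alpha)$, $J$, $(\beta,L)$. The numbers $\tau,\delta_1,\delta_3$ are positive and $\delta_2\in\R\setminus\{0\}$. In the second part the delay acts in the Kelvin--Voigt term itself:
\begin{equation}\label{S2}
\left\{\begin{array}{ll}
u_{tt}-\operatorname{div}\left[\kappa\nabla u+a(x)\left(\delta_1\nabla u_t(x,t)+\delta_2\nabla u_t(x,t-\tau)\right)\right]=0,&(x,t)\in\Omega\times(0,\infty),\\[3pt]
u=0,&(x,t)\in\partial\Omega\times(0,\infty).
\end{array}\right.
\end{equation}
Now $\Omega\subset\R^n$ is a bounded domain, $\kappa,a\in L^\infty(\Omega)$, $\operatorname{ess\,inf}\kappa>0$ and $a\ge0$. By the \emph{string case} of \eqref{S2} we mean $\Omega=(0,L)$ and $a=\chi_J$, with $0<\alpha<\beta<L$ and $\kappa$ as in \eqref{S1}. In both systems the initial displacement, the initial velocity and the history of the delayed quantity are prescribed. We write $\cE(t)$ for the supremum of the energy at time $t$ over the initial states in the unit ball of the domain of the generator.

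In 1986, Datko, Lagnese and Polis \cite{DLP} showed that arbitrarily small delays in a boundary feedback can destabilize a string. In 2006, Xu, Yung and Li \cite{XYL} considered an elastic string with both a delayed and an instantaneous feedback, and found a threshold at equal weights. In the same year, Nicaise and Pignotti \cite{NP06} studied frictional feedbacks
\[
\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)
\]
in several dimensions. They proved exponential stability for $\mu_2<\mu_1$ under geometric conditions, and constructed destabilizing delays for $\mu_2\ge\mu_1$. In the other direction, Gugat \cite{Gugat} in 2010 and Wang, Guo and Krstic \cite{WGK} in 2011 stabilized an elastic string with delays equal to even multiples of the travel time.

For Kelvin--Voigt damping, Messaoudi, Fareh and Doudi \cite{MFD} proved in 2016 that \eqref{S2} with $\kappa=a=1$ is exponentially stable if $|\delta_2|<\delta_1$. Exponential decay was also obtained by Nicaise and Pignotti \cite{NP16} for a smooth local damping with boundary delay, and by Anikushyn, Demchenko and Pokojovy \cite{ADP} for a global damping with strong delay. In 2020, Ghader, Nasser and Wehbe \cite{GNW} treated \eqref{S1} and the string case of \eqref{S2}. Their hypothesis for \eqref{S1} can be written as
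\begin{equation}\tag{H}
\delta_2^2<\delta_3^2-\left(\delta_3-\kappa_3^{-1}\right)^2 .
\end{equation}
Under (H) they obtained $\cE(t)=O(t^{-4})$ for $\alpha>0$ and exponential decay for $\alpha=0$ \cite[Theorems 2.7 and 2.14]{GNW}. For \eqref{S2} they obtained $\cE(t)=O(t^{-4})$ when $|\delta_2|<\delta_1$ \cite[Theorem 3.2]{GNW}. Akil, Badawi and Wehbe \cite{ABW} then studied coupled strings under the same strict inequality. Without delay, the rate $t^{-4}$ is known to be optimal \cite{Alves,GNW2}; see \cite{HLZ} for degenerate coefficients and \cite{BS} for higher dimensions. Critical delays have been studied for other equations. Junca and Lombard \cite{JL} met small divisors in a scalar neutral equation, and Ishizaka \cite{Ish} showed in 2026 that, for first order equations with a critical delay in the principal part, finite time bounds need not be uniform as the delay tends to zero.

We know of no decay result for \eqref{S1} or \eqref{S2} at or beyond the critical gain, and our aim is to supply such results. For System \eqref{S1} we prove the following.
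\begin{enumerate}
\item[1.] Hypothesis (H) can be replaced by $|\delta_2|\le\delta_3$ when $\alpha>0$, and then $\cE(t)\asymp t^{-4}$. When $\alpha=0$, the decay is exponential for $|\delta_2|<\delta_3$. For $\alpha=0$ and $|\delta_2|=\delta_3$ it is exponential exactly for an explicit countable set of \emph{non-resonant} delays, and otherwise $t^{-4}$ is the optimal rate (Theorem \ref{T1}).
\item[2.] If $|\delta_2|>\delta_3$, there are exponentially growing solutions for every resonant delay, and in fact for all but finitely many delays. For a non-resonant delay, the decay persists when $|\delta_2|$ exceeds $\delta_3$ by a sufficiently small amount (Theorem \ref{T2}).
\end{enumerate}
Our main result concerns System \eqref{S2} with $|\delta_2|=\delta_1$. It requires hypothesis (G) of Section \ref{sec3}, which holds in the string case, and also for constant $\kappa$ under geometric control. Let $\omega_k$ be the $k$-th positive frequency at which the two damping terms cancel. Let $d_k$ be its distance, truncated at $1$, to the eigenfrequencies of the undamped body.
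\begin{enumerate}
\item[3.] The system is strongly stable if and only if no $d_k$ vanishes. In that case the peak of the resolvent near $i\omega_k$ is of exact order $k^4/d_k^2$. Consequently (Theorem \ref{T3}),
\[
\cE(t)=O(t^{-\gamma})\quad\Longleftrightarrow\quad\inf_{k\ge1}k^{\frac1\gamma-2}d_k>0 .
\]
For a string of constant stiffness, the best exponent thus falls from $4$ to $1/2$ for some delays and to $1/3$ for others (Corollary \ref{C3}).
\item[4.] Under (G), if $|\delta_2|>\delta_1$, the norm of the semigroup equals $(|\delta_2|/\delta_1)^{t/\tau}$ for every delay. In the string case with $|\delta_2|<\delta_1$, the rate $t^{-4}$ of \cite{GNW} is exact (Theorem \ref{T4}).
\end{enumerate}
We do not determine the largest admissible gain at a non-resonant delay in \eqref{S1}, nor the rate for \eqref{S2} with $|\delta_2|<\delta_1$ outside the string case.

Section \ref{sec2} deals with System \eqref{S1}. Subsection \ref{sec21} gives a semigroup formulation common to both systems, Subsection \ref{sec22} covers $|\delta_2|\le\delta_3$, and Subsection \ref{sec23} covers $|\delta_2|>\delta_3$. Section \ref{sec3} deals with System \eqref{S2}. The semigroup theorems that we use are recalled in Appendix \ref{app}.

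\section{Wave equation with local Kelvin--Voigt damping and a delay at the boundary}\label{sec2}

We write $X\lesssim X'$ if $X\le CX'$, where $C$ may depend on the parameters of the system, including $\tau$, but not on the frequency, the time or the functions involved. We write $X\asymp X'$ if $X\lesssim X'\lesssim X$. All spaces are complex, and $\spec$ denotes the spectrum.

\subsection{Well-posedness and strong stability}\label{sec21}
Let $H$ be $L^2(0,L)$ or $L^2(\Omega)$. We define a space $V\subset H$, bounded operators $B_0$ and $B$ on $V$, the target space $Y$ of $B$, and a gain $\delta$ as follows.
\begin{itemize}
\item For \eqref{S1}: $V=\{u\in H^1(0,L):u(0)=0\}$, $B_0u=\sqrt{\delta_1}\,u_x|_J\in L^2(J)$, $Bu=\sqrt{\kappa_3}\,u(L)$, $Y=\mathbb C$ and $\delta=\delta_3$.
\item For \eqref{S2}: $V=H_0^1(\Omega)$, $B_0=0$, $Bu=\sqrt a\,\nabla u$, $Y$ is the closure of $BV$ in $L^2(\Omega)^n$, and $\delta=\delta_1$.
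\end{itemize}
We set $\|u\|_V^2=\int\kappa|\nabla u|^2$ and let $A_0:V\to V'$ be the operator of this form. The embedding $V\subset H$ is compact. Both systems read
\[
u''+A_0u+B_0^*B_0u'+B^*\left(\delta Bu'(t)+\delta_2Bu'(t-\tau)\right)=0 .
\]
Put
\[
\eps=\operatorname{sgn}\delta_2,\qquad s_0=\frac1\tau\log\frac{|\delta_2|}{\delta},\qquad p(s)=\delta+\delta_2e^{-s\tau}.
\]
The positive solutions of $1+\eps e^{-i\omega\tau}=0$ are
\begin{equation}\label{omega}
\omega_k=\frac{\pi n_k}{\tau}\quad(k\ge1),\qquad n_k=\begin{cases}2k-1&\text{if }\delta_2>0,\\ 2k&\text{if }\delta_2<0.\end{cases}
\end{equation}

We use the history variable of \cite{NP06,XYL} with an exponential weight, a device also found in \cite{ADP}:
\[
\eta(\rho,t)=e^{\tau s_0\rho}Bu'(t-\rho\tau),\qquad 0<\rho<1.
\]
The state is $U=(u,v,\eta)$ with $v=u'$. It belongs to
\[
\cH=V\times H\times L^2(0,1;Y),\qquad\|U\|^2=\|u\|_V^2+\|v\|^2+\delta\tau\int_0^1\|\eta(\rho)\|^2d\rho .
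\]
The energy $E=\frac12\|U\|^2$ is equivalent to the energies used in \cite{GNW}. We do not impose the zero mean conditions of \cite[Section 3]{GNW}. With $N=\delta(\eta(0)+\eps\eta(1))$, the system becomes $U'=\cA U$, where
\begin{gather*}
D(\cA)=\left\{U\in V\times V\times H^1(0,1;Y):\ \eta(0)=Bv,\ A_0u+B_0^*B_0v+B^*N\in H\right\},\\
\cA U=\left(v,\ -A_0u-B_0^*B_0v-B^*N,\ -\tau^{-1}\eta_\rho+s_0\eta\right).
\end{gather*}
Let $\Pi U=(0,0,\eta)$. The weight has been chosen so that
\begin{equation}\label{pert}
\cA=\cA_c+s_0\Pi,
\end{equation}
where $\cA_c$ is the operator of the critical system $\delta_2=\eps\delta$. For $U\in D(\cA)$ we have
\[
\Re\langle\cA_cU,U\rangle=-\|B_0v\|^2-\Re\langle N,\eta(0)\rangle+\frac\delta2\left(\|\eta(0)\|^2-\|\eta(1)\|^2\right),
\]
and therefore
\begin{equation}\label{diss}
\Re\langle\cA U,U\rangle=-\cD(U)+s_0\|\Pi U\|^2,\qquad\cD(U):=\|B_0v\|^2+\frac1{2\delta}\|N\|^2 .
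\end{equation}

Let $s\in\mathbb C$ and $F=(f,g,h)\in\cH$. The equation $(s-\cA)U=F$ means that
\begin{gather}
su-v=f,\qquad sv+A_0u+B_0^*B_0v+B^*N=g,\label{r1}\\
\eta(\rho)=e^{-\tau(s-s_0)\rho}Bv+\tau\int_0^\rho e^{-\tau(s-s_0)(\rho-r)}h(r)\,dr.\label{r2}
\end{gather}
In particular,
\begin{equation}\label{r3}
N=p(s)Bv+h_s,\qquad h_s:=\eps\delta\tau\int_0^1e^{-\tau(s-s_0)(1-r)}h(r)\,dr .
\end{equation}
Eliminating $v$ and $\eta$ leaves the equivalent equation
\begin{equation}\label{r4}
P(s)u=g+sf+B_0^*B_0f+B^*\left(p(s)Bf-h_s\right),
\end{equation}
where $P(s)=s^2+A_0+sB_0^*B_0+sp(s)B^*B:V\to V'$. Hence $s\notin\spec\cA$ if $P(s)$ is an isomorphism, and $s$ is an eigenvalue of $\cA$ if $P(s)$ is not injective. Since $\cA$ commutes with complex conjugation, on the imaginary axis it is enough to consider $s=i\lambda$ with $\lambda\ge0$.

\begin{proposition}\label{P1}
The operator $\cA$ generates a $C_0$-semigroup with $\|e^{t\cA}\|\le e^{t\max(s_0,0)}$. If $|\delta_2|\le\delta$ and $\lambda\in\R$, then $i\lambda\in\spec\cA$ if and only if some $\varphi\in V\setminus\{0\}$ satisfies
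\begin{equation}\label{ker}
A_0\varphi=\lambda^2\varphi,\qquad B_0\varphi=0,\qquad p(i\lambda)B\varphi=0 .
\end{equation}
In that case $i\lambda$ is an eigenvalue.
\end{proposition}

\begin{proof}
By \eqref{diss}, $\cA-\max(s_0,0)$ is dissipative. For large real $s$ we have $p(s)>0$, so $P(s)$ is coercive. The Lumer--Phillips theorem gives the first assertion.

Let $|\delta_2|\le\delta$. As $P(0)=A_0$ is an isomorphism, we may take $\lambda>0$. Write $p=p(i\lambda)$. From $|p-\delta|\le\delta$ we get $|p|^2\le2\delta\Re p$. The form
\[
b(u)=\|u\|_V^2+i\lambda\|B_0u\|^2+i\lambda p\|Bu\|^2
\]
satisfies $\Re b(u)+M\Im b(u)\ge\|u\|_V^2$, with $M=|p|/\Re p$ if $p\ne0$ and $M=0$ otherwise. By the Lax--Milgram lemma, $P(i\lambda)+\lambda^2$ is an isomorphism, so $P(i\lambda)$ is Fredholm of index zero. If $P(i\lambda)\varphi=0$, then $\Im b(\varphi)=0$, which gives \eqref{ker}. Conversely, \eqref{ker} implies $P(i\lambda)\varphi=0$.
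\end{proof}

For System \eqref{S1}, a solution of \eqref{ker} with $\lambda\neq0$ has $\varphi_x=0$ on $J$. It then vanishes on $J$, hence everywhere by uniqueness for the differential equation. So if $|\delta_2|\le\delta_3$, then $\spec\cA\cap i\R=\emptyset$ and \eqref{S1} is strongly stable by Theorem \ref{TA}.

\begin{remark}\label{R1}
Two observations will be used repeatedly.

(a) Let $s_0\le0$, $\lambda\in\R$ and $(i\lambda-\cA)U=F$. By \eqref{diss}, the quantity
\begin{equation}\label{Q}
Q=\cD(U)+\|F\|^2
\end{equation}
is at most $\|F\|\|U\|+\|F\|^2$. So an estimate $\|U\|^2\le MQ$ with $M\ge1$ implies $\|U\|\le2M\|F\|$.

(b) Let $u\in V$ and $P(s)u=g+B^*y$ with $g\in H$, $y\in Y$. Take $f=0$ and $h(r)=-(\eps\delta\tau)^{-1}e^{\tau(s-s_0)(1-r)}y$, so that $h_s=-y$. Then \eqref{r2} and \eqref{r4} provide $U=(u,su,\eta)\in D(\cA)$ with
\[
\|(s-\cA)U\|\lesssim\|g\|+\|y\|,\qquad|s|\,\|Bu\|\lesssim\|U\|+\|y\|,
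\]
uniformly in $\Im s$.
\end{remark}

\subsection{Polynomial and exponential stability up to the critical gain}\label{sec22}
In the rest of this section we consider \eqref{S1}. Let $T=(L-\beta)/\sqrt{\kappa_3}$ be the travel time through $(\beta,L)$. For a given sign of $\delta_2$, we call $\tau$ \emph{non-resonant} if
\[
\inf_{k\ge1}|\cos(\omega_kT)|>0,
\]
and \emph{resonant} otherwise.

These delays are easy to list. If $\vartheta$ is irrational and $\vartheta'\in\R$, then $\dist(k\vartheta-\vartheta',\Z)<3/k$ for infinitely many $k\ge1$ \cite[Theorem 440]{HW}. Hence $\tau$ is resonant whenever $T/\tau$ is irrational. If $2T/\tau=q_1/q_2$ in lowest terms, then $|\cos(\omega_kT)|$ is periodic in $k$, and it vanishes exactly when $n_kq_1/q_2$ is an odd integer. So $\tau$ is non-resonant if and only if
\begin{equation}\label{nonres}
\frac{2T}\tau=\frac{q_1}{q_2}\ \text{ in lowest terms, with }\begin{cases}q_1q_2\text{ even}&\text{if }\delta_2>0,\\ q_2\text{ odd}&\text{if }\delta_2<0.\end{cases}
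\end{equation}
The same discussion shows that for every resonant delay
\begin{equation}\label{res}
|\cos(\omega_kT)|\le3\pi/k\quad\text{for infinitely many }k .
\end{equation}

\begin{theorem}\label{T1}
Consider System \eqref{S1} with $|\delta_2|\le\delta_3$.
\begin{enumerate}
\item[(i)] If $\alpha>0$, then $\cE(t)\asymp t^{-4}$ for $t\ge1$.
\item[(ii)] If $\alpha=0$, and if $|\delta_2|<\delta_3$ or $\tau$ is non-resonant, then the system is exponentially stable.
\item[(iii)] If $\alpha=0$, $|\delta_2|=\delta_3$ and $\tau$ is resonant, then $0<\limsup_{t\to\infty}t^4\cE(t)<\infty$.
\end{enumerate}
\end{theorem}

We need four lemmas. The first is a condensed form of the interface estimates in \cite[Lemma 2.11]{GNW}.

\begin{lemma}\label{Lvisc}
Let $\lambda\ge1$, and let $v,\sigma\in H^1(J)$ satisfy $\|v_x\|+\|\sigma\|+\|i\lambda v-\sigma_x\|\le q$, with norms in $L^2(J)$. Then $\|v\|_{L^\infty(J)}\lesssim q$ and $\|\sigma\|_{L^\infty(J)}\lesssim\lambda^{1/4}q$.
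\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty(J)$ with $\int\zeta=1$. Testing $i\lambda v-\sigma_x$ against $\zeta$ gives $|\int v\zeta|\lesssim q$, so $\|v\|_\infty+\|v\|_{H^1}\lesssim q$. Put $Z=q+\lambda^{1/2}\|v\|$. The inequality $\|w\|_\infty^2\lesssim\|w\|\|w\|_{H^1}$ yields
\[
\|v\|_\infty^2\lesssim\lambda^{-1/2}Zq,\qquad\|\sigma\|_\infty^2\lesssim q(q+\lambda\|v\|)\le\lambda^{1/2}Zq .
\]
Multiplying $i\lambda v-\sigma_x$ by $\bar v$ and integrating by parts, we find $\lambda\|v\|^2\lesssim\|\sigma\|_\infty\|v\|_\infty+q^2\lesssim Zq$. Hence $Z^2\lesssim Zq$, that is, $Z\lesssim q$.
\end{proof}

\begin{lemma}\label{Lel}
Let $\lambda\in\R$ and $c>0$. Suppose that $\sigma=c^2u_x$, $i\lambda u-v=f$ and $i\lambda v-\sigma_x=g$ on a bounded interval $I$, with $u,f\in H^1(I)$ and $g\in L^2(I)$. For $x,y\in\bar I$ and $\vartheta=\lambda(x-y)/c$, we have
\begin{align*}
v(x)&=v(y)\cos\vartheta+ic^{-1}\sigma(y)\sin\vartheta+O(\|f_x\|+\|g\|),\\
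\sigma(x)&=\sigma(y)\cos\vartheta+ic\,v(y)\sin\vartheta+O(\|f_x\|+\|g\|),
\end{align*}
uniformly in $\lambda$.
\end{lemma}

\begin{proof}
The functions $R_\pm=v\pm\sigma/c$ satisfy $R_\pm'=\pm(i\lambda/c)R_\pm-f_x\mp g/c$. Integrate from $y$ to $x$.
\end{proof}

\begin{lemma}\label{Lap}
Let $|\delta_2|\le\delta_3$, $\lambda\ge1$ and $(i\lambda-\cA)U=F$, and define $Q$ by \eqref{Q}. Then $\|U\|^2\lesssim\lambda^{1/2}Q$. If $|\delta_2|<\delta_3$ or $\tau$ is non-resonant, then $\|\Pi U\|^2\lesssim Q$, and if in addition $\alpha=0$, then $\|U\|^2\lesssim Q$.
\end{lemma}

\begin{proof}
By \eqref{r1}, the stress $\sigma=\kappa u_x+\delta_1\chi_Jv_x$ belongs to $H^1(0,L)$ and satisfies
\[
i\lambda v-\sigma_x=g,\qquad\sigma(L)=-\sqrt{\kappa_3}\,N .
\]
Since $i\lambda u_x=v_x+f_x$, the $L^2(J)$ norms of $v_x$, $u_x$ and $\sigma$ are $O(Q^{1/2})$. Lemma \ref{Lvisc} gives
\begin{equation}\label{onJ}
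|v|^2\lesssim Q,\qquad|\sigma|^2\lesssim\lambda^{1/2}Q\qquad\text{on }\bar J .
\end{equation}
By Lemma \ref{Lel}, $|v|^2+|\sigma|^2\lesssim\lambda^{1/2}Q$ on the elastic intervals as well. By \eqref{r2}, $\|\Pi U\|\lesssim|v(L)|+\|F\|$. This proves the first estimate.

Next, $|\sigma(L)|^2\lesssim Q$. We use \eqref{r3}, and then Lemma \ref{Lel} with $x=\beta$, $y=L$ together with \eqref{onJ}, to get
\[
\left(|p(i\lambda)|+|\cos\lambda T|\right)|v(L)|\lesssim Q^{1/2}.
\]
If $|\delta_2|<\delta_3$, the bracket is at least $\delta_3-|\delta_2|$. If $|\delta_2|=\delta_3$, then $|p(i\lambda)|$ is comparable to the distance from $\lambda$ to the real zeros of $p(i\,\cdot)$. These are the $\pm\omega_k$ and possibly $0$, so the bracket is bounded below when $\tau$ is non-resonant. In both cases $|v(L)|^2\lesssim Q$, hence $\|\Pi U\|^2\lesssim Q$. Lemma \ref{Lel} with $y=L$ then gives $|v|^2+|\sigma|^2\lesssim Q$ on $(\beta,L)$, which is the only elastic interval when $\alpha=0$.
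\end{proof}

\begin{lemma}\label{Lqm}
Let $\delta_2\ne0$ be arbitrary and let $\lambda$ be large. Suppose that either
\begin{enumerate}
\item[(a)] $\alpha>0$ and $\lambda\alpha/\sqrt{\kappa_1}\in\pi\Z$, or
\item[(b)] $p(i\lambda)=0$ and $|\cos\lambda T|\le\lambda^{-1/2}$.
\end{enumerate}
Then there is $U\in D(\cA)$ with $\|U\|\gtrsim1$ and $\|(i\lambda-\cA)U\|\lesssim\lambda^{-1/2}$.
\end{lemma}

\begin{proof}
In case (a), let $I=(0,\alpha)$, $x_0=\alpha$, $c=\sqrt{\kappa_1}$ and $w=\lambda^{-1}\sin(\lambda x/c)$. In case (b), let $I=(\beta,L)$, $x_0=\beta$, $c=\sqrt{\kappa_3}$ and $w=\lambda^{-1}\cos(\lambda(L-x)/c)$. In both cases $|w(x_0)|\le\lambda^{-3/2}$ and $|w'(x_0)|\lesssim1$.

On $J$ the operator $P(i\lambda)$ acts as $-m\partial_x^2-\lambda^2$, where $m=\kappa_2+i\lambda\delta_1$ satisfies
\begin{equation}\label{mod}
|m|\lesssim\lambda\lesssim\Im m .
\end{equation}
Let $z$ be the root of $mz^2=-\lambda^2$ with $\Re z>0$. By \eqref{mod}, $|z|^2\asymp\lambda\lesssim\Im(z^2)$, so $\Re z\gtrsim\lambda^{1/2}$. Fix a smooth cutoff $\zeta$, equal to $1$ near $x_0$ and compactly supported in $I\cup\{x_0\}\cup J$. Define
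\[
u=\begin{cases}w+(b-w(x_0))\,\zeta\cos(\lambda(x-x_0)/c)&\text{on }I,\\ b\,\zeta e^{-z|x-x_0|}&\text{on }J,\\ 0&\text{elsewhere.}\end{cases}
\]
Then $u\in V$. Choose $b=\pm c^2w'(x_0)/(mz)$, with the sign for which the fluxes $c^2u_x$ and $mu_x$ agree at $x_0$. Then $|b|\lesssim\lambda^{-3/2}$, and the condition $u_x(L)+i\lambda p(i\lambda)u(L)=0$ holds in both cases. So $P(i\lambda)u$ belongs to $H$. It is $O(\lambda\cdot\lambda^{-3/2})$ on $I$. On $J$ it vanishes near $x_0$ and is therefore exponentially small in $\lambda^{1/2}$. Since $\|\lambda u\|_{L^2(I)}\gtrsim1$, Remark \ref{R1}(b) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We know that $\spec\cA\cap i\R=\emptyset$. By Lemma \ref{Lap} and Remark \ref{R1}(a), $\|(i\lambda-\cA)^{-1}\|$ is $O(|\lambda|^{1/2})$ in all cases and bounded in case (ii). Theorem \ref{TA} gives (ii) and the upper bounds in (i) and (iii).

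For each $\lambda$ admitted in Lemma \ref{Lqm}, Lemma \ref{LA} gives $\cE(t)\gtrsim\lambda^{-2}$ for $t\le c\lambda^{1/2}$. In case (i), for every $t\ge1$ we can choose such a $\lambda$ from (a) with $\lambda\asymp t^2$ and $t\le c\lambda^{1/2}$. In case (iii), by \eqref{res}, condition (b) holds at infinitely many $\lambda=\omega_k$, and we take $t=c\,\omega_k^{1/2}$.
\end{proof}

\subsection{Instability and stability beyond the critical gain}\label{sec23}
Non-resonance also decides whether the bound $|\delta_2|\le\delta_3$ can be exceeded.

\begin{theorem}\label{T2}
Consider System \eqref{S1}, with the sign of $\delta_2$ fixed.
\begin{enumerate}
\item[(i)] Fix $\delta_2$ with $|\delta_2|>\delta_3$. Then $\cA$ has eigenvalues with positive real part for all $\tau>0$ outside a finite set of non-resonant delays.
\item[(ii)] Fix a non-resonant delay $\tau$. There is $\delta_*>\delta_3$ such that, for $\delta_3<|\delta_2|\le\delta_*$, the semigroup is bounded, $\cE(t)\asymp t^{-4}$ for $t\ge1$ if $\alpha>0$, and the system is exponentially stable if $\alpha=0$.
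\end{enumerate}
\end{theorem}

At high frequency the viscoelastic part behaves like a clamped end. With $c=\sqrt{\kappa_3}$, the characteristic function of the string $(\beta,L)$ clamped at $\beta$ is
\[
G(s)=\coth(sT)+c\,p(s),\qquad\Re s>0 .
\]

\begin{lemma}\label{LG1}
If $G$ has a zero with $\Re s>0$, then $\cA$ has eigenvalues with positive real part.
\end{lemma}

\begin{proof}
Let $\Re s>0$ and $m=\kappa_2+\delta_1s$. Let $u$ solve $s^2u=\sigma_x$, $u(0)=0$, where $\sigma=(\kappa+\delta_1s\chi_J)u_x$, with $u$ and $\sigma$ continuous. We normalize it by $\sigma(\alpha)=1$. Then $su(\alpha)=Z_0:=\kappa_1^{-1/2}\tanh(s\alpha/\sqrt{\kappa_1})$. With $\vartheta=s(\beta-\alpha)m^{-1/2}$ we have
\[
su(\beta)=Z_0\cosh\vartheta+m^{-1/2}\sinh\vartheta,\qquad\sigma(\beta)=m^{1/2}Z_0\sinh\vartheta+\cosh\vartheta .
\]
Let $\Im s\to+\infty$, with $\Re s$ in a compact subset of $(0,\infty)$. Then $|m|\to\infty$ and $\tanh\vartheta\to1$. Also $Z_0=0$ if $\alpha=0$, and $|Z_0|\asymp1$ if $\alpha>0$. In both cases $\sigma(\beta)\ne0$ eventually, and $Z(s):=su(\beta)/\sigma(\beta)\to0$.

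Solving on $(\beta,L)$, we see that the boundary condition $u_x(L)+sp(s)u(L)=0$, which makes $s$ an eigenvalue, reads
\[
\Delta(s):=G(s)+cZ(s)\left(1+c\,p(s)\coth(sT)\right)=0 .
\]
By Dirichlet's theorem there are $t_j\to+\infty$ with $e^{it_jT}\to1$ and $e^{it_j\tau}\to1$. Then $\Delta(\cdot+it_j)\to G$ locally uniformly in $\Re s>0$. Since $G\not\equiv0$, Hurwitz's theorem gives zeros of $\Delta$ with positive real part.
\end{proof}

\begin{lemma}\label{LG2}
Let $|\delta_2|>\delta_3$. Then $G$ has a zero with $\Re s>0$ for every $\tau$ outside a finite set of non-resonant delays.
\end{lemma}

\begin{proof}
Put $r=\tau/T$, $\gamma_3=c\delta_3$ and $\gamma_2=c|\delta_2|>\gamma_3$.

\smallskip\noindent\textbf{Step 1.} We find a sufficient condition for a zero. With $sT=z+i\pi(j+\frac12)$ and $j\in\Z$, the equation $G(s)=0$ becomes
\[
(\gamma_3+\tanh z)e^{rz}=\gamma_2\zeta_j,\qquad\zeta_j:=-\eps e^{-i\pi r(j+1/2)} .
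\]
Fix $y_1\in(0,\pi/4]$, independent of $r$, with $|\gamma_3+i\tan y_1|<\gamma_2$. For $z=x+iy$ with $x\ge0$ and $|y|\le y_1$, we have $\Re\tanh z\ge0$. So we may set $\Psi(z)=\log(\gamma_3+\tanh z)+rz$, and then
\[
\Psi'(z)=r+\frac2{\gamma_3(1+\cosh2z)+\sinh2z}.
\]
The denominator has positive real part because $\cos2y\ge0$. Hence $\Re\Psi'>r$. Since $\Re\Psi(iy)<\log\gamma_2$, the level set $\Re\Psi=\log\gamma_2$ is a smooth graph $x=x(y)>0$ over $|y|\le y_1$. Along it, $\Im\Psi$ vanishes at $y=0$ and has derivative $|\Psi'|^2/\Re\Psi'>r$ with respect to $y$. So $G$ has a zero with $\Re s>0$ as soon as
\begin{equation}\label{arc}
|\arg\zeta_j|\le ry_1\quad\text{for some }j\in\Z .
\end{equation}

\smallskip\noindent\textbf{Step 2.} We check \eqref{arc}. If $r$ is irrational, the $\zeta_j$ are dense in the unit circle. If $r$ is rational and $\tau$ is resonant, then $\omega_kT=\pi(j+\frac12)$ for some $k$ and $j$, and $\zeta_j=-\eps e^{-i\omega_k\tau}=1$. If $r=l_1/l_2$ in lowest terms, the $\zeta_{2j}$ are $l_2$ equally spaced points of the circle, so \eqref{arc} holds when $l_1\ge\pi/y_1$. Only non-resonant delays with $l_1<\pi/y_1$ remain.

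\smallskip\noindent\textbf{Step 3.} We treat small $r$. Since $\gamma_2>\gamma_3$, there is $\vartheta\in\R$ such that $w_0=-\gamma_3-\eps\gamma_2e^{-i\vartheta}$ satisfies $\Re w_0>0$ and $w_0\ne1$. Then $\coth z_0=w_0$ for $z_0=\frac12\log\frac{w_0+1}{w_0-1}$, and $\Re z_0>0$. Choose $j=j(r)\in\Z$ with $|\pi rj-\vartheta|\le\pi r$. As $r\to0$,
\[
G\left((z+i\pi j)/T\right)=\coth z+\gamma_3+\eps\gamma_2e^{-rz}e^{-i\pi rj}\longrightarrow\coth z-w_0
\]
locally uniformly in $\Re z>0$. By Hurwitz's theorem, there is $r_0>0$ such that $G$ has a zero with $\Re s>0$ for all $r<r_0$. Only finitely many fractions $l_1/l_2\ge r_0$ have $l_1<\pi/y_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (i) follows from Lemmas \ref{LG1} and \ref{LG2}. For (ii) we use \eqref{pert}, where now $s_0>0$. For $\lambda\in\R$ and $U\in D(\cA)=D(\cA_c)$, put $Q_c=\cD(U)+\|(i\lambda-\cA_c)U\|^2$. We apply Lemma \ref{Lap} to $\cA_c$ for $|\lambda|\ge1$, and use $\spec\cA_c\cap i\R=\emptyset$ for $|\lambda|\le1$. This gives a constant $K\ge1$, independent of $\lambda$ and $s_0$, such that
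\begin{equation}\label{K}
\|\Pi U\|^2\le KQ_c,\qquad\|U\|^2\le K(1+|\lambda|)^{\ell}Q_c,
\end{equation}
where $\ell=\frac12$ if $\alpha>0$ and $\ell=0$ if $\alpha=0$. Set $\delta_*=\delta_3e^{\tau/(32K+8)}$, so that $0<s_0\le(32K+8)^{-1}$.

\smallskip\noindent\textbf{Step 1.} We show that the semigroup is bounded. Let $U(t)=e^{t\cA}U_0$ with $U_0\in D(\cA)$, let $t_1>0$, and put $S(t_1)=\max_{[0,t_1]}\|U\|^2$. Let $\theta(t)=\min(1,t,t_1-t)$ on $[0,t_1]$, and extend $W=\theta U$ by zero to $\R$. Then $W\in H^1(\R;\cH)\cap L^2(\R;D(\cA))$ and
\[
W'-\cA_cW=\theta'U+s_0\Pi W .
\]
Note that $\cD(U)$ is the squared norm of a bounded linear map from $D(\cA)$ to a Hilbert space. We may thus apply the first inequality of \eqref{K} to the Fourier transform of $W$ and use Plancherel's theorem:
\[
\int_\R\|\Pi W\|^2dt\le K\int_0^{t_1}\cD(U)\,dt+4KS(t_1)+2Ks_0^2\int_\R\|\Pi W\|^2dt .
\]
We absorb the last term. Since $\theta=1$ on $[0,t_1]$ except on a set of measure at most $2$, we get
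\[
\int_0^{t_1}\|\Pi U\|^2dt\le2K\int_0^{t_1}\cD(U)\,dt+(8K+2)S(t_1).
\]
By \eqref{diss} and the choice of $s_0$,
\[
\|U(t_1)\|^2=\|U_0\|^2-2\int_0^{t_1}\cD(U)\,dt+2s_0\int_0^{t_1}\|\Pi U\|^2dt\le\|U_0\|^2+\tfrac12S(t_1).
\]
This holds for every $t_1$, and $S$ is nondecreasing. Hence $S(t_1)\le2\|U_0\|^2$.

\smallskip\noindent\textbf{Step 2.} We estimate the resolvent. Let $(i\lambda-\cA)U=F$. By \eqref{pert} and \eqref{diss},
\[
Q_c\le\|F\|\|U\|+2\|F\|^2+(s_0+2s_0^2)\|\Pi U\|^2 .
\]
By \eqref{K}, the last term is at most $Q_c/2$. The second inequality of \eqref{K} now gives $\|U\|\lesssim(1+|\lambda|)^\ell\|F\|$. As the semigroup is bounded, a point of $\spec\cA\cap i\R$ would lie on the boundary of the spectrum and so be an approximate eigenvalue. Our estimate excludes this, and Theorem \ref{TA} gives the upper bounds. For $\alpha>0$, the lower bound follows from Lemmas \ref{Lqm}(a) and \ref{LA} as in Theorem \ref{T1}.
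\end{proof}

\section{Wave equation with local Kelvin--Voigt damping and a delay inside the damping}\label{sec3}

\subsection{Well-posedness and hypotheses}
We now consider \eqref{S2}, which is well posed by Proposition \ref{P1}. Let $(\varphi_j)$ be an orthonormal basis of $H$ with $A_0\varphi_j=\mu_j^2\varphi_j$ and $\mu_j>0$. Let $D(A_0)=\{u\in V:A_0u\in H\}$, and put
\[
\Sigma=\{\mu_j:j\ge1\},\qquad d(\lambda)=\min\left(1,\dist(\lambda,\Sigma)\right),\qquad d_k=d(\omega_k).
\]
Hypothesis (G) consists of the following two conditions. Neither involves $\tau$, $\delta_1$ or $\delta_2$.
\begin{enumerate}
\item[(G1)] No eigenfunction of $A_0$ lies in $\ker B$, and there is $\lambda_0\ge2$ such that
\[
\|u\|_V\lesssim\|Bu\|+\|(A_0-\lambda^2)u\|\qquad\text{for all }u\in D(A_0),\ \lambda\ge\lambda_0 .
\]
\item[(G2)] There is a ball in $\Omega$ on which $\kappa$ is constant and $a$ has a positive lower bound.
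\end{enumerate}
Condition (G1) is a Hautus test. Its derivation from observability, in case (b) below, is standard; see \cite{BZ,Miller}.

\begin{proposition}\label{PG}
Hypothesis {\rm(G)} holds in each of the following situations.
\begin{enumerate}
\item[(a)] The string case.
\item[(b)] $\kappa$ is constant, and $a\ge a_0>0$ on $\{x\in\Omega:\dist(x,\mathcal O)<r_0\}$, where $r_0>0$ and $\mathcal O\subset\Omega$ is an open set with this property: for some $T_0>0$, all finite energy solutions of $z''+A_0z=0$ satisfy
\begin{equation}\label{obs}
\|z(0)\|_V^2+\|z'(0)\|^2\lesssim\int_0^{T_0}\|z'(t)\|_{L^2(\mathcal O)}^2dt .
\end{equation}
\end{enumerate}
\end{proposition}

By \cite{BLR}, \eqref{obs} holds if $\partial\Omega$ is smooth, has no contact of infinite order with its tangent lines, and every generalized ray meets $\mathcal O$ before time $T_0$. No regularity of $a$ is required.

\begin{proof}
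Condition (G2) is clear in both cases. Let $u\in D(A_0)$ and $g=(A_0-\lambda^2)u$.

(a) Lemma \ref{Lel} applies to $v=i\lambda u$ and $\sigma=\kappa u_x$, with $f=0$, on each of the three intervals. On $J$ take $y=\alpha$. As $\lambda\to\infty$, the Gram matrix of $\cos\vartheta$ and $\sin\vartheta$ in $L^2(J)$ tends to $\frac12|J|$ times the identity. So $|v(\alpha)|+|\sigma(\alpha)|\lesssim\|\sigma\|_{L^2(J)}+\|g\|$ for large $\lambda$. Since $v$ and $\sigma$ are continuous, Lemma \ref{Lel} extends this bound to $[0,L]$, which gives the estimate in (G1). An eigenfunction with $\varphi_x=0$ on $J$ would vanish on $J$, hence everywhere.

(b) By Duhamel's formula, on $[0,T_0]$ the function $e^{i\lambda t}u$ differs from the free wave with the same initial data by $O(\|g\|)$ in the energy norm. So \eqref{obs} gives, for all $\lambda>0$,
\begin{equation}\label{obs2}
\|u\|_V+\lambda\|u\|\lesssim\lambda\|u\|_{L^2(\mathcal O)}+\|g\| .
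\end{equation}
Let $\psi=\max(0,1-\dist(\cdot,\mathcal O)/r_0)$. Testing $(A_0-\lambda^2)u=g$ with $\psi^2u$ gives $\lambda\|\psi u\|\lesssim\|Bu\|+\|u\|+\|g\|$. We insert this in \eqref{obs2} and absorb $\|u\|$ for large $\lambda$. Finally, an eigenfunction in $\ker B$ has zero gradient on $\mathcal O$, so it vanishes on $\mathcal O$ by the equation. This contradicts \eqref{obs2}.
\end{proof}

\subsection{Sharp polynomial stability at the critical gain}
We can now state the main result of the paper.

\begin{theorem}\label{T3}
Consider System \eqref{S2} under hypothesis {\rm(G)}, with $|\delta_2|=\delta_1$.
\begin{enumerate}
\item[(i)] The system is strongly stable if and only if $d_k>0$ for all $k\ge1$.
\item[(ii)] In that case $\spec\cA\cap i\R=\emptyset$ and
\begin{equation}\label{peak}
\max_{|\lambda-\omega_k|\le\pi/\tau}\left\|(i\lambda-\cA)^{-1}\right\|\asymp\frac{k^4}{d_k^2},\qquad k\ge1 .
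\end{equation}
\item[(iii)] For $\gamma>0$, we have $\cE(t)=O(t^{-\gamma})$ if and only if $\inf_{k\ge1}k^{\frac1\gamma-2}d_k>0$. For every delay, $\cE(t)\gtrsim t^{-1/2}$ for $t\ge1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C3}
Assume {\rm(G)} and $|\delta_2|=\delta_1$.
\begin{enumerate}
\item[(i)] For almost every $\tau>0$, we have $\cE(t)=O(t^{-\gamma})$ for all $\gamma<1/(n+2)$.
\item[(ii)] Strong stability fails exactly on a countable dense set of delays. For a residual set of delays, the system is strongly stable but $\cE(t)=O(t^{-\gamma})$ holds for no $\gamma>0$.
\item[(iii)] In the string case with constant $\kappa$, put $r=L/(\tau\sqrt\kappa)$. If $\delta_2>0$ and $r$ is rational with even reduced denominator, then $\cE(t)\asymp t^{-1/2}$ for $t\ge1$. In all other cases with $r$ rational, strong stability fails. If $r$ is irrational, then $\limsup_{t\to\infty}t^{1/3}\cE(t)>0$, and this upper limit is finite when $r$ is badly approximable.
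\end{enumerate}
\end{corollary}

The proof of Theorem \ref{T3} rests on four lemmas, in which (G) is assumed. The first extends (G1) to right-hand sides in $V'$. It uses the familiar splitting into near and far frequencies, as in the wave packet arguments of \cite{CPSST}.

\begin{lemma}\label{Lrough}
Let $\lambda\ge\lambda_0$, and let $u\in V$ satisfy $(A_0-\lambda^2)u=g+i\lambda f+B^*y$ with $g\in H$, $f\in V$ and $y\in Y$. Put $X=\|g\|+\|f\|_V+\lambda\|y\|$. Then
\[
d(\lambda)\|u\|_V\lesssim X\qquad\text{and}\qquad\|u\|_V\lesssim\|Bu\|+X .
\]
\end{lemma}

\begin{proof}
Let $u_j,f_j,g_j$ be the coefficients of $u,f,g$ in the basis $(\varphi_j)$, and let $y_j=\mu_j^{-1}\langle y,B\varphi_j\rangle$. Then $\sum|y_j|^2=\|B^*y\|_{V'}^2\lesssim\|y\|^2$ and
\begin{equation}\label{coef}
(\mu_j^2-\lambda^2)u_j=g_j+i\lambda f_j+\mu_jy_j .
\end{equation}
Multiplying by $\mu_j/(\mu_j+\lambda)$, we get $|\mu_j-\lambda|\,\mu_j|u_j|\le|g_j|+\mu_j|f_j|+\mu_j|y_j|$. Since $\mu_j\le\lambda+|\mu_j-\lambda|$, it follows that
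\[
\min(1,|\mu_j-\lambda|)\,\mu_j|u_j|\le|g_j|+\mu_j|f_j|+2\lambda|y_j| .
\]
This proves the first estimate. Write $u=u^{\rm near}+u^{\rm far}$, where $u^{\rm near}\in D(A_0)$ collects the modes with $|\mu_j-\lambda|<1$. The last inequality gives $\|u^{\rm far}\|_V\lesssim X$. On the near modes $\mu_j\asymp\lambda$, so \eqref{coef} gives $\|(A_0-\lambda^2)u^{\rm near}\|\lesssim X$. By (G1),
\[
\|u^{\rm near}\|_V\lesssim\|Bu\|+\|Bu^{\rm far}\|+X\lesssim\|Bu\|+X .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lup}
Let $|\delta_2|=\delta_1$, let $k$ be large with $d_k>0$, and let $|\lambda-\omega_k|\le\pi/\tau$. If $(i\lambda-\cA)U=F$, then $\|U\|\lesssim k^4d_k^{-2}\|F\|$.
\end{lemma}

\begin{proof}
Define $Q$ by \eqref{Q}, so that $\|N\|^2\lesssim Q$. By \eqref{r1},
\begin{equation}\label{helm}
(A_0-\lambda^2)u=g+i\lambda f-B^*N .
\end{equation}
Thus Lemma \ref{Lrough} applies with $X\lesssim\lambda Q^{1/2}$. We estimate $Bv$ in two ways: by \eqref{r3}, and by $v=i\lambda u-f$ together with the first estimate of that lemma. This gives
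\[
|p(i\lambda)|\,\|Bv\|\lesssim Q^{1/2},\qquad d(\lambda)\|Bv\|\lesssim\lambda^2Q^{1/2}.
\]
Now $|p(i\lambda)|=2\delta_1|\sin(\tau(\lambda-\omega_k)/2)|\gtrsim|\lambda-\omega_k|$ and $d_k\le d(\lambda)+|\lambda-\omega_k|$. Therefore
\begin{equation}\label{Bv}
d_k\|Bv\|\lesssim\lambda^2Q^{1/2}.
\end{equation}
Since $\|Bu\|\lesssim\|Bv\|+\|F\|$, the second estimate of Lemma \ref{Lrough} gives $\|u\|_V\lesssim\|Bv\|+\lambda Q^{1/2}$. Testing \eqref{helm} with $u$ gives $\lambda^2\|u\|^2\lesssim\|u\|_V^2+Q$, hence $\|v\|^2\lesssim\|u\|_V^2+Q$. By \eqref{r2}, $\|\Pi U\|\lesssim\|Bv\|+\|F\|$. Combining these with \eqref{Bv} and $\lambda\asymp k$, we find
\[
\|U\|^2\lesssim\|Bv\|^2+\lambda^2Q\lesssim k^4d_k^{-2}Q .
\]
Remark \ref{R1}(a) concludes the proof.
\end{proof}

For the lower bound we move slightly away from $\omega_k$. At distance $\xi$, the term $i\lambda p(i\lambda)B^*B$ changes the stiffness by an amount of order $\lambda\xi$, while its dissipative part is only of order $\lambda\xi^2$. We shall choose $\xi$ so that the modified body resonates. For $\lambda\ge0$ outside $\Sigma$, define the bounded self-adjoint operator $K(\lambda)=B(A_0-\lambda^2)^{-1}B^*$ on $Y$. It is continuous in $\lambda$ in the operator norm, and
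\[
\langle K(\lambda)y,y\rangle=\sum_j\frac{|\langle y,B\varphi_j\rangle|^2}{\mu_j^2-\lambda^2}.
\]
In particular, $K$ is nondecreasing on each interval of $[0,\infty)\setminus\Sigma$.

\begin{lemma}\label{LK}
For large $\lambda\notin\Sigma$, we have $\|K(\lambda)\|\gtrsim\lambda/d(\lambda)$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We prove that $\|K(\lambda)\|\gtrsim\lambda$. Let $\kappa=c^2$ on the ball of (G2), and fix a smooth $\zeta\not\equiv0$ with compact support in this ball. Put
\[
z=\zeta e^{i\lambda x_1/c},\qquad w=(-c^2\Delta-\lambda^2)z,\qquad u=\partial_1z .
\]
Then $\|w\|\lesssim\lambda$ and $\|Bu\|\gtrsim\lambda^2$. Let $y$ be the orthogonal projection on $Y$ of the field $(-a^{-1/2}w,0,\dots,0)$, extended by zero outside the ball. Then $\|y\|\lesssim\lambda$ and $B^*y=\partial_1w=(A_0-\lambda^2)u$. So $K(\lambda)y=Bu$, which proves the claim.

\smallskip\noindent\textbf{Step 2.} It remains to treat $d(\lambda)<1$. Take $\mu\in\Sigma$ with $|\mu-\lambda|=d(\lambda)$, and a corresponding eigenfunction $\varphi$ with $\|\varphi\|_V=1$. By (G1), $\|B\varphi\|\asymp1$. Let $y=B\varphi$ and $u=(A_0-\lambda^2)^{-1}B^*y$. Testing with $\varphi$ gives
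\[
\left(1-\lambda^2/\mu^2\right)\langle u,\varphi\rangle_V=\|B\varphi\|^2,
\]
so $\|u\|_V\gtrsim\lambda/d(\lambda)$. On the other hand, Lemma \ref{Lrough} and Step 1 give $\|u\|_V\lesssim\|K(\lambda)y\|+\lambda\|y\|\lesssim\|K(\lambda)\|$.
\end{proof}

\begin{lemma}\label{Llow}
Let $|\delta_2|=\delta_1$, and let $k$ be large with $d_k>0$. Then there are $\lambda\in\R$ with $|\lambda-\omega_k|\lesssim d_kk^{-2}$ and $U\in D(\cA)\setminus\{0\}$ such that $\|(i\lambda-\cA)U\|\lesssim d_k^2k^{-4}\|U\|$.
\end{lemma}

\begin{proof}
Choose $\varsigma\in\{-1,1\}$ such that $\max\spec(\varsigma K(\omega_k))=\|K(\omega_k)\|$. For $0\le\xi<d_k$ put
\[
\lambda(\xi)=\omega_k+\varsigma\xi,\qquad\Lambda(\xi)=\max\spec\left(\varsigma K(\lambda(\xi))\right),\qquad b(\xi)=\delta_1\lambda(\xi)\sin(\tau\xi).
\]
The points $\lambda(\xi)$ avoid $\Sigma$, so $\Lambda$ is continuous. For either sign $\varsigma$, monotonicity gives $\varsigma K(\lambda(\xi))\ge\varsigma K(\omega_k)$. By Lemma \ref{LK}, we thus have $\Lambda(\xi)\ge c_0\omega_k/d_k$, with $c_0>0$ independent of $k$. Let
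\[
\xi_1=\frac{\pi}{c_0\delta_1\tau}\,\frac{d_k}{\omega_k^2}.
\]
For large $k$ we have $\xi_1<d_k$, $\tau\xi_1\le\pi/2$ and $\lambda(\xi_1)\ge\omega_k/2$. Hence $b(\xi_1)\ge\delta_1\omega_k\tau\xi_1/\pi$ and $b(\xi_1)\Lambda(\xi_1)\ge1$. Since $b(0)=0$, there is $\xi\in(0,\xi_1]$ with $b(\xi)\Lambda(\xi)=1$. Fix this $\xi$, and write $\lambda=\lambda(\xi)$ and $b=b(\xi)$.

The number $1$ lies in the spectrum of the self-adjoint operator $\varsigma bK(\lambda)$. So there are unit vectors $y_j\in Y$ with $\varsigma bK(\lambda)y_j-y_j\to0$. Put $u_j=\varsigma b(A_0-\lambda^2)^{-1}B^*y_j$, so that $Bu_j-y_j\to0$. Because $\eps e^{-i\omega_k\tau}=-1$, we have
\[
i\lambda p(i\lambda)=i\lambda\delta_1\left(1-e^{-i\varsigma\tau\xi}\right)=-\varsigma b+i\lambda\delta_1(1-\cos\tau\xi).
\]
It follows that $P(i\lambda)u_j=B^*\tilde y_j$, where
\[
\tilde y_j=\varsigma b\,(y_j-Bu_j)+i\lambda\delta_1(1-\cos\tau\xi)Bu_j .
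\]
With $k$ fixed, take $j$ so large that $\|Bu_j\|\ge\frac12$ and $\|\tilde y_j\|\le\delta_1\tau^2\lambda\xi^2$. Remark \ref{R1}(b) provides $U\in D(\cA)$ with
\[
\|(i\lambda-\cA)U\|\lesssim\lambda\xi^2,\qquad\lambda\lesssim\|U\|+\lambda\xi^2 .
\]
Since $\xi\lesssim d_kk^{-2}$, the second inequality gives $\|U\|\gtrsim\lambda$ for large $k$, and the first then gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Proposition \ref{P1} and (G1), $\spec\cA\cap i\R$ consists of the points $\pm i\omega_k$ with $d_k=0$, and these are eigenvalues. With Theorem \ref{TA}, this proves (i). It also proves (iii) when some $d_k$ vanishes, because $\cE$ is then bounded below.

Assume now that all $d_k$ are positive. Lemmas \ref{Lup} and \ref{Llow} give \eqref{peak} for large $k$, and the finitely many other indices only affect the constants. The intervals in \eqref{peak} cover a half-line. So $\|(i\lambda-\cA)^{-1}\|=O(|\lambda|^{2/\gamma})$ if and only if $k^4d_k^{-2}\lesssim k^{2/\gamma}$, and Theorem \ref{TA} gives the equivalence in (iii). Finally, Lemmas \ref{Llow} and \ref{LA} show that, for large $k$,
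\begin{equation}\label{lowE}
\cE(t)\gtrsim k^{-2}\qquad\text{for }0\le t\le c\,k^4d_k^{-2}.
\end{equation}
Since $d_k\le1$, we may take $k\asymp t^{1/4}$, which gives $\cE(t)\gtrsim t^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
By Theorem \ref{T3}(i), strong stability fails exactly on the countable set $\mathcal T_1$, where $\mathcal T_l=\{\pi n_k/\mu:k\ge l,\ \mu\in\Sigma\}$. Each $\mathcal T_l$ is dense in $(0,\infty)$, since $\Sigma$ is unbounded and $n_{k+1}-n_k=2$.

(i) By the min--max principle and comparison with a cube containing $\Omega$, the set $\Sigma\cap[0,\lambda]$ has $O(\lambda^n)$ points. Let $x=\pi/\tau$ range over a compact subset of $(0,\infty)$, and let $\nu>n$. The set of $x$ with $d(n_kx)<k^{-\nu}$ has measure $O(k^{n-\nu-1})$, which is summable in $k$. By the Borel--Cantelli lemma, $\inf_kk^\nu d_k>0$ for almost every $\tau\notin\mathcal T_1$. Apply Theorem \ref{T3}(iii) with $\gamma=1/(2+\nu)$, along a sequence $\nu\downarrow n$.

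(ii) The set of $\tau$ such that $d_k<e^{-k}$ for some $k\ge l$ is open and contains $\mathcal T_l$. The intersection of these sets over $l$, with $\mathcal T_1$ removed, is residual. On it the condition of Theorem \ref{T3}(iii) fails for every $\gamma$.

(iii) Here $\Sigma=\{j\pi\sqrt\kappa/L:j\ge1\}$, so $d_k\asymp\dist(n_kr,\Z)$. If $r$ is rational, this sequence is periodic. It has no zero exactly when the $n_k$ are odd and the reduced denominator of $r$ is even. Theorem \ref{T3} then settles the rational case.

If $r$ is irrational, the denominators $q$ of its convergents satisfy $\dist(qr,\Z)<1/q$. Infinitely many of them are odd, since consecutive ones are coprime. Taking $n_k=q$ or $n_k=2q$, according to the sign of $\delta_2$, we get $d_k\lesssim1/k$ for infinitely many $k$. Then \eqref{lowE} with $t\asymp k^6$ gives $\limsup t^{1/3}\cE(t)>0$. If $r$ is badly approximable, that is, $\inf_{q\ge1}q\dist(qr,\Z)>0$, then $d_k\gtrsim1/k$ and Theorem \ref{T3}(iii) applies with $\gamma=1/3$.
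\end{proof}

\subsection{Optimality below and instability above the critical gain}
We finish with the two remaining ranges of $\delta_2$. The upper bound in (i) is the rate of \cite[Theorem 3.2]{GNW}; we include its short proof in our state space.

\begin{theorem}\label{T4}
Consider System \eqref{S2} with any delay $\tau>0$.
\begin{enumerate}
\item[(i)] In the string case with $|\delta_2|<\delta_1$, we have $\cE(t)\asymp t^{-4}$ for $t\ge1$.
\item[(ii)] Under hypothesis {\rm(G)} with $|\delta_2|>\delta_1$, we have $\|e^{t\cA}\|=(|\delta_2|/\delta_1)^{t/\tau}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Here $\Re p(i\lambda)\ge\delta_1-|\delta_2|>0$, so $\spec\cA\cap i\R=\emptyset$ by Propositions \ref{P1} and \ref{PG}. Let $\lambda\ge1$ and $(i\lambda-\cA)U=F$, and define $Q$ by \eqref{Q}. By \eqref{r3} and \eqref{r2},
\[
\|N\|^2+\|v_x\|_{L^2(J)}^2+\|u_x\|_{L^2(J)}^2+\|\Pi U\|^2\lesssim Q .
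\]
The stress $\sigma=\kappa u_x+\chi_JN$ belongs to $H^1(0,L)$ and satisfies $i\lambda v-\sigma_x=g$. Lemmas \ref{Lvisc} and \ref{Lel} give $\|U\|^2\lesssim\lambda^{1/2}Q$. The upper bound follows from Remark \ref{R1}(a) and Theorem \ref{TA}.

The modulus $m=\kappa_2+i\lambda p(i\lambda)$ satisfies \eqref{mod}, and the function built in Lemma \ref{Lqm}(a) vanishes near $L$. So that construction applies unchanged, and the lower bound follows as in Theorem \ref{T1}(i).

(ii) By Proposition \ref{P1}, $\|e^{t\cA}\|\le e^{s_0t}=(|\delta_2|/\delta_1)^{t/\tau}$. Since $e^{t\spec\cA}\subset\spec e^{t\cA}$, it suffices to find points of $\spec\cA$ whose real parts tend to $s_0$.

By (G1), applied to the sequence $(\varphi_j/\mu_j)$, which is orthonormal in $V$, the operator $B:V\to Y$ is not compact. Its Hilbert space adjoint is $A_0^{-1}B^*$, so $K(0)\ge0$ is not compact either. Hence there are $\nu>0$ and unit vectors $y_j\rightharpoonup0$ in $Y$ with $K(0)y_j-\nu y_j\to0$. Put $u_j=A_0^{-1}B^*y_j$. Then $u_j\rightharpoonup0$ in $V$, so $u_j\to0$ in $H$, while $\|Bu_j\|\to\nu$. If $sp(s)=-1/\nu$, then
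\[
P(s)u_j=s^2u_j+B^*\left(y_j-\nu^{-1}K(0)y_j\right),
\]
and Remark \ref{R1}(b) shows that $s$ is an approximate eigenvalue of $\cA$. Finally, for $s=s_0+i\omega_k+z$ we have
\[
p(s)+\frac1{\nu s}\longrightarrow\delta_1\left(1-e^{-\tau z}\right)\qquad\text{as }k\to\infty,
\]
locally uniformly in $z$. By Hurwitz's theorem, the equation $sp(s)=-1/\nu$ has roots $s_0+i\omega_k+o(1)$.
\end{proof}

\appendix
\section{Stability notions and semigroup tools}\label{app}

\begin{definition}
Let $\cA$ generate a $C_0$-semigroup on a Hilbert space $\cH$. The semigroup is \emph{strongly stable} if $e^{t\cA}U_0\to0$ for every $U_0\in\cH$. It is \emph{exponentially stable} if $\|e^{t\cA}\|\le Ce^{-ct}$ for some $C,c>0$. The decay of smooth solutions is measured by
\[
\cE(t)=\sup\left\{\tfrac12\|e^{t\cA}U_0\|^2:\ U_0\in D(\cA),\ \|U_0\|^2+\|\cA U_0\|^2\le1\right\}.
\]
\end{definition}

\begin{theorem}\label{TA}
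Let $\cA$ generate a bounded $C_0$-semigroup on a Hilbert space, with $\spec\cA\cap i\R=\emptyset$.
\begin{enumerate}
\item[(i)] {\rm(Arendt and Batty \cite{AB})} The semigroup is strongly stable.
\item[(ii)] {\rm(Huang \cite{Huang}, Pr\"uss \cite{Pruss})} It is exponentially stable if and only if $\sup_{\lambda\in\R}\|(i\lambda-\cA)^{-1}\|<\infty$.
\item[(iii)] {\rm(Borichev and Tomilov \cite{BT})} For $\ell>0$, we have $\cE(t)=O(t^{-2/\ell})$ as $t\to\infty$ if and only if $\|(i\lambda-\cA)^{-1}\|=O(|\lambda|^\ell)$ as $|\lambda|\to\infty$.
\end{enumerate}
\end{theorem}

Our lower bounds for the energy use the following standard fact.

\begin{lemma}\label{LA}
Suppose that $\|e^{t\cA}\|\le M_0$ for all $t\ge0$. Let $\lambda,M\ge1$, and let $U\in D(\cA)\setminus\{0\}$ satisfy $\|(i\lambda-\cA)U\|\le\|U\|/M$. Then $\cE(t)\ge1/(40\lambda^2)$ for $0\le t\le M/(2M_0)$.
\end{lemma}

\begin{proof}
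Let $\|U\|=1$. Differentiating $e^{-i\lambda t}e^{t\cA}U$ shows that $\|e^{t\cA}U-e^{i\lambda t}U\|\le M_0t/M\le\frac12$. So $\|e^{t\cA}U\|\ge\frac12$, while $\|U\|^2+\|\cA U\|^2\le1+(\lambda+1)^2\le5\lambda^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABW} M. Akil, H. Badawi and A. Wehbe, \emph{Stability results of a singular local interaction elastic/viscoelastic coupled wave equations with time delay}, arXiv:2007.08316.

\bibitem{Alves} M. Alves, J. Mu\~noz Rivera, M. Sep\'ulveda, O. Vera Villagr\'an and M. Zegarra Garay, \emph{The asymptotic behavior of the linear transmission problem in viscoelasticity}, Math. Nachr. 287 (2014).

\bibitem{ADP} A. Anikushyn, A. Demchenko and M. Pokojovy, \emph{On a Kelvin--Voigt viscoelastic wave equation with strong delay}, arXiv:1810.02931.

\bibitem{AB} W. Arendt and C. J. K. Batty, \emph{Tauberian theorems and stability of one-parameter semigroups}, Trans. Amer. Math. Soc. 306 (1988).

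\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992).

\bibitem{BT} A. Borichev and Y. Tomilov, \emph{Optimal polynomial decay of functions and operator semigroups}, Math. Ann. 347 (2010).

\bibitem{BS} N. Burq and C. Sun, \emph{Decay for the Kelvin--Voigt damped wave equation: piecewise smooth damping}, arXiv:2007.12994.

\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004).

\bibitem{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, \emph{Non-uniform stability of damped contraction semigroups}, arXiv:1911.04804.

\bibitem{DLP} R. Datko, J. Lagnese and M. P. Polis, \emph{An example on the effect of time delays in boundary feedback stabilization of wave equations}, SIAM J. Control Optim. 24 (1986).

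\bibitem{GNW} M. Ghader, R. Nasser and A. Wehbe, \emph{Stability results for an elastic-viscoelastic waves interaction systems with localized Kelvin--Voigt damping and with an internal or boundary time delay}, arXiv:2003.12967.

\bibitem{GNW2} M. Ghader, R. Nasser and A. Wehbe, \emph{Optimal polynomial stability of a string with locally distributed Kelvin--Voigt damping and nonsmooth coefficient at the interface}, Math. Methods Appl. Sci. 44 (2021).

\bibitem{Gugat} M. Gugat, \emph{Boundary feedback stabilization by time delay for one-dimensional wave equations}, IMA J. Math. Control Inform. 27 (2010).

\bibitem{HLZ} Z.-J. Han, Z. Liu and Q. Zhang, \emph{Sharp stability of a string with local degenerate Kelvin--Voigt damping}, arXiv:2111.09500.

\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed., Oxford University Press, 1979.

\bibitem{Huang} F. L. Huang, \emph{Characteristic conditions for exponential stability of linear dynamical systems in Hilbert spaces}, Ann. Differential Equations 1 (1985).

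\bibitem{Ish} H. Ishizaka, \emph{Sharp Wasserstein stability and small-delay thresholds for evolution equations with measure-valued principal-part delays}, arXiv:2610.24635.

\bibitem{JL} S. Junca and B. Lombard, \emph{Stability of a critical nonlinear neutral delay differential equation}, arXiv:1210.5831.

\bibitem{MFD} S. A. Messaoudi, A. Fareh and N. Doudi, \emph{Well posedness and exponential stability in a wave equation with a strong damping and a strong delay}, J. Math. Phys. 57 (2016).

\bibitem{Miller} L. Miller, \emph{Controllability cost of conservative systems: resolvent condition and transmutation}, J. Funct. Anal. 218 (2005).

\bibitem{NP06} S. Nicaise and C. Pignotti, \emph{Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks}, SIAM J. Control Optim. 45 (2006).

\bibitem{NP16} S. Nicaise and C. Pignotti, \emph{Stability of the wave equation with localized Kelvin--Voigt damping and boundary delay feedback}, Discrete Contin. Dyn. Syst. Ser. S 9 (2016).

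\bibitem{Pruss} J. Pr\"uss, \emph{On the spectrum of $C_0$-semigroups}, Trans. Amer. Math. Soc. 284 (1984).

\bibitem{WGK} J.-M. Wang, B.-Z. Guo and M. Krstic, \emph{Wave equation stabilization by delays equal to even multiples of the wave propagation time}, SIAM J. Control Optim. 49 (2011).

\bibitem{XYL} G. Q. Xu, S. P. Yung and L. K. Li, \emph{Stabilization of wave systems with input delay in the boundary control}, ESAIM Control Optim. Calc. Var. 12 (2006).

\end{thebibliography}

\end{document}
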